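# The Total Privacy Cost of Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns from her customers discloses something about them through her prices. Differential privacy limits the disclosure about each buyer. We ask how much must be disclosed about all buyers together. In the contextual pricing model of Tang, Ho and Liu, we consider three totals: the sum of the buyers' concentrated differential privacy parameters, the mutual information between their preference shocks and the prices, and an observer's summed squared advantage in inferring who bought. When any one of these is limited to $L$, the minimax regret at long horizons is
$$\Theta\Big(d\log T+\frac{d^2\log^2T}{L}\Big),$$
where $d$ is the feature dimension and $T$ is the horizon. In particular, the privacy loss of the entire population can tend to zero while the regret stays polylogarithmic. For mutual information and contexts with a limiting distribution, we also determine the trade-off exactly, including its leading constants.

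## 1 Introduction

A seller meets $T$ buyers in turn. Buyer $t$ values a product with public features $x_t$ at $\langle x_t,\theta\rangle+z_t$. The vector $\theta$ describes the market, and the *preference shock* $z_t$ is personal. The seller posts a price, sees whether he buys, and uses the outcome to set later prices.

Tang, Ho and Liu (2020) observed that a third party can learn about the shocks by watching these prices. They gave a policy whose price sequence is $\epsilon$-differentially private in each shock and whose regret is $\tilde O(\sqrt{dT}/\epsilon)$. They closed by asking how much is leaked in practice.

Their definition has an unusual feature: it holds $\theta$ fixed and protects only the shocks. The optimal prices depend on $\theta$ and not on the shocks, so a seller who knew $\theta$ would leak nothing. Whatever is leaked is a by-product of learning. This suggests our question: *how much privacy must the buyers lose in total for the seller to learn at a given regret?*

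A common guarantee for all buyers cannot answer this. If a total budget $L$ is divided equally among them, every policy has regret $\Omega(\min\{T,\sqrt{T/L}\})$ (Remark 1). We show that the dependence on $T$ can be exponentially smaller.

Our first result is the minimax rate $\Theta(d\log T+d^2\log^2T/L)$. The upper bound holds for arbitrary contexts under the strongest of our three privacy measures, and the lower bound holds under the weakest. Thus a total loss of order $d\log T$ is necessary and sufficient for the optimal non-private order of regret.

Our second result is the exact trade-off for mutual information. When the contexts have a limiting distribution, the optimal regret is
$$(1+o(1))\Big(a(\theta)\log T+\frac{b(\theta)^2\log^2T}{2L}\Big)$$
for explicit $a$ and $b$. With a single product the formula is simple: to come within a factor $1+q$ of the best non-private regret, the seller must disclose $(\log T)/(2q)$ nats about her buyers, and this suffices. The amount is the same for all the shock distributions we consider.

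Our policies keep two estimates of $\theta$. A hidden estimate learns from sales. A public estimate learns from noisy versions of the hidden one and sets the prices. An observer who knows $\theta$ can learn from these messages only about the hidden estimate's *error*, which is small. For the lower bounds, we show that the seller must make a fresh disclosure at every time scale, because early prices carry no information about buyers who have yet to arrive.

## 2 Related Work

**Dynamic pricing.** With a known log-concave shock distribution, logarithmic regret is attainable for stochastic contexts (Javanmard and Nazerzadeh, 2019), and $O(d\log T)$ is attainable for adversarial ones (Xu and Wang, 2021). Broder and Rusmevichientong (2012) used the van Trees inequality for logarithmic lower bounds in pricing.

**Private pricing and online learning.** Private pricing has since been studied with sensitive contexts (Chen, Simchi-Levi and Wang, 2022) and in the local model (Zhao, Jiang and Yu, 2024). For linear contextual bandits, recent work makes the privacy cost additive and proportional to $1/\epsilon$ (Chen, Li, Rakhlin and Simchi-Levi, 2025; Zhou, 2026). These results prescribe a privacy level for individual users and do not constrain the total.

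Individual privacy accounting is developed by Feldman and Zrnic (2021), and Wang (2019) relates individual privacy loss in regression to leverage scores. Our algorithm borrows three ideas: training a public student on a teacher's noisy predictions (Papernot et al., 2017), online Newton updates (Hazan, Agarwal and Kale, 2007), and the use of contraction in privacy proofs (Feldman et al., 2018).

**Information leaked by learning.** The mutual information between a sample and an output, at a fixed data distribution, is studied by Bassily et al. (2018). Feldman, Kornowski and Lyu (2025) call it excess memorization. Making it small is close to perfect generalization (Cummings et al., 2016).

The closest lower bound we know is that of Barnes and Özgür (2021), who bound the Fisher information of a release by its mutual information with the sample. Used separately at each round, a bound of that form yields a regret term of order $(\log T)/L$. The second logarithm and the exact constant require an account of all time scales together. Our exact analysis draws on Gaussian sequential rate-distortion theory (Tanaka et al., 2017), which we apply to the score of the pricing model.

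## 3 Preliminaries and Framework

**Notation.** Logarithms are natural, $\|v\|_V^2=v^\top Vv$, and $\preceq$ is the semidefinite order. The positive constants $c,C$ may change from line to line. Through Section 5 they depend only on $F$ and $W$, defined next.

### 3.1 Contextual dynamic pricing framework

The contexts $X=(x_1,\dots,x_T)$ form an arbitrary fixed sequence with $\|x_t\|\le1$, revealed one at a time. The unknown $\theta$ lies in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le W\}$, and we write $u_t=\langle x_t,\theta\rangle$. The shocks $Z=(z_1,\dots,z_T)$ are i.i.d. with known distribution function $F$.

**Assumption 1.** $F$ has a smooth positive density $f$ on $\mathbb R$. Both $\log F$ and $\log(1-F)$ have strictly negative second derivatives.

This is a smooth, strict form of the assumption of Tang, Ho and Liu. Gaussian and logistic shocks satisfy it.

At mean valuation $u$, a price $p$ sells with probability $\pi(p,u)=1-F(p-u)$. Let $\Psi(u)$ be the price that maximizes $p\,\pi(p,u)$. A policy chooses $p_t\in[0,W+\Psi(0)]$ from the contexts so far, the earlier outcomes, and a secret random seed. It then observes $y_t=\mathbb 1\{u_t+z_t\ge p_t\}$. We write $P=(p_1,\dots,p_T)$ and $\pi_t=\pi(p_t,u_t)$.

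### 3.2 Objectives

**Total privacy loss.** Let $\mathcal A_\theta(Z)$ be the law of $P$ given the shocks, and let $\mathrm D_\alpha$ denote Rényi divergence.

**Definition 1.** Let $\rho_t$ be the least number such that $\mathrm D_\alpha(\mathcal A_\theta(Z)\,\|\,\mathcal A_\theta(Z'))\le\alpha\rho_t$ for all $\alpha>1$, all $\theta$, and all $Z,Z'$ that differ only in entry $t$. Define
$$\mathsf{Budget}=\sum_t\rho_t,\qquad \mathsf{Leak}(\theta)=I(Z;P),$$
$$\mathsf{Exposure}(\theta)=\sum_t\mathbb E\big(\Pr(y_t=1\mid P)-\pi_t\big)^2.$$

The number $\rho_t$ is buyer $t$'s concentrated differential privacy parameter. It gives him $(\rho_t+2\sqrt{\rho_t\log(1/\delta)},\delta)$-differential privacy, and pure $\epsilon_t$-privacy implies $\rho_t\le\epsilon_t^2/2$ (Bun and Steinke, 2016). Exposure measures how far the price sequence moves the belief of an observer who knows $\theta$ about each purchase.

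**Lemma 1.** $2\,\mathsf{Exposure}(\theta)\le\mathsf{Leak}(\theta)\le\mathsf{Budget}$.

*Proof.* We have $I(Z;P)=\sum_tI(z_t;P\mid z_{<t})$. Independence of the shocks gives
$$I(z_t;P)\le I(z_t;P\mid z_{<t})\le I(z_t;P\mid Z_{-t}).$$
The last term is at most $\rho_t$ by convexity of relative entropy. Given $P$, the event $y_t=1$ says that $z_t$ lies in a fixed half-line of prior probability $\pi_t$. Pinsker's inequality therefore bounds $I(z_t;P)$ below by twice the $t$-th term of Exposure. □

**Seller's regret.** Put $r(p,u)=\Psi(u)\pi(\Psi(u),u)-p\,\pi(p,u)$ and $\mathsf{Regret}(\theta)=\mathbb E\sum_tr(p_t,u_t)$.

Appendix A shows that $\Psi$ is increasing and that $r(p,u)$ grows as $p$ moves away from $\Psi(u)$. It also shows that, for admissible $p$ and $u,u'\in[-W,W]$,
$$r(p,u)\ge c\,(p-\Psi(u))^2,\qquad c\,(u'-u)^2\le r(\Psi(u'),u)\le C(u'-u)^2,\tag{1}$$
$$\big|r(\Psi(u'),u)-h(u)(u'-u)^2\big|\le C|u'-u|^3,\tag{2}$$
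where $h(u)=\frac12\Psi'(u)^2\,\partial_p^2r(\Psi(u),u)>0$.

**Remark 1 (Equal division is expensive).** Suppose $\rho_t\le L/T$ for all $t$. Take $x_t=e_1$ and $\theta=\pm We_1$. Switching between these parameters amounts to shifting the shocks. By group privacy (Bun and Steinke, 2016), the two laws of the first $k$ prices have relative entropy at most $(k-1)^2L/T$. For some $k$ of order $\min\{T,1+\sqrt{T/L}\}$, their total variation distance is then at most $1/2$. By (1), the regret is $\Omega(k)$ under one of the two parameters.

## 4 Our Algorithm

Let $f_0$ and $f_1$ be the minimum and maximum of $f(p-u)$ over admissible $p$ and $|u|\le W$. Define
$$V_t=\frac{2f_1}{f_0}I+\sum_{s\le t}x_sx_s^\top,\qquad w_t=x_t^\top V_t^{-1}x_t,\qquad \Lambda=d\log(1+T/d).$$
Since $w_t=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$, we have
$$w_t\le\frac{f_0}{2f_1}\le\frac12,\qquad\sum_{t\le T}w_t\le\Lambda.\tag{3}$$
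Let $\Pi_t$ be projection onto $\Theta$ in the norm $\|\cdot\|_{V_t}$. It is nonexpansive in that norm.

> **Algorithm 1: Pricing with total budget $L$**
>
> Set $\sigma^2=\Lambda/(f_0^2L)$ and $\bar\theta_1=\hat\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Post $p_t=\Psi(\langle x_t,\hat\theta_t\rangle)$ and observe $y_t$.
> 2. Draw the message $\zeta_t\sim N(\langle x_t,\bar\theta_t\rangle,\sigma^2)$.
> 3. Update the hidden estimate: $\bar\theta_{t+1}=\Pi_t\big(\bar\theta_t+f_0^{-1}V_t^{-1}x_t\,[y_t-\pi(p_t,\langle x_t,\bar\theta_t\rangle)]\big)$.
> 4. Update the public estimate: $\hat\theta_{t+1}=\Pi_t\big(\hat\theta_t+V_t^{-1}x_t\,[\zeta_t-\langle x_t,\hat\theta_t\rangle]\big)$.

The prices are a function of the messages, so it is enough to protect the messages.

## 5 Analysis on Privacy and Regret

**Theorem 1 (Informal).** *If Budget, Leak or Exposure is limited to $L$, the minimax regret at long horizons is $\Theta(d\log T+d^2\log^2T/L)$. Algorithm 1 attains this rate.*

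This follows from Lemma 1 and Theorems 2–4. Both guarantees for the algorithm rest on one contraction inequality.

**Lemma 2.** *Let $U_t(\vartheta)=\vartheta-f_0^{-1}V_t^{-1}x_t\,\pi(p_t,\langle x_t,\vartheta\rangle)$. For $\vartheta,\vartheta'\in\Theta$ and $\Delta=\vartheta-\vartheta'$,*
$$\|U_t(\vartheta)-U_t(\vartheta')\|_{V_t}^2\le\|\Delta\|_{V_{t-1}}^2-\tfrac12\langle x_t,\Delta\rangle^2.$$

*Proof.* By the mean value theorem, the difference equals $\Delta-\ell V_t^{-1}x_t\langle x_t,\Delta\rangle$ for some $\ell\in[1,f_1/f_0]$. Its squared $V_t$-norm is
$$\|\Delta\|_{V_{t-1}}^2+(1-2\ell+\ell^2w_t)\langle x_t,\Delta\rangle^2.$$
By (3), $\ell w_t\le1/2$, so the coefficient is at most $1-3\ell/2\le-1/2$. □

### 5.1 Privacy guarantee

**Theorem 2.** *On every context sequence, Algorithm 1 has $\rho_s\le Lw_s/\Lambda$ for all $s$, and hence $\mathsf{Budget}\le L$. This remains true if all messages are published.*

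*Proof.* Let $Z,Z'$ differ only in entry $s$, and fix any sequence of messages. This fixes the prices, so the two runs have the same outcomes except possibly $y_s$.

Let $\Delta_t$ be the difference between their hidden estimates. Then $\Delta_t=0$ for $t\le s$, and $\|\Delta_{s+1}\|_{V_s}^2\le w_s/f_0^2$. Applying Lemma 2 in the later rounds and telescoping gives
$$\sum_t\langle x_t,\Delta_t\rangle^2\le2w_s/f_0^2.\tag{4}$$

Let $\phi$ be the $N(0,\sigma^2)$ density. The messages have joint densities $\prod_t\phi(\zeta_t-a_t)$ and $\prod_t\phi(\zeta_t-a_t')$ in the two runs. Here $a_t,a_t'$ are functions of $\zeta_{<t}$, and $a_t-a'_t=\langle x_t,\Delta_t\rangle$. Completing the square gives
$$\phi(\zeta-a)^\alpha\phi(\zeta-a')^{1-\alpha}=e^{\alpha(\alpha-1)(a-a')^2/(2\sigma^2)}\,\phi\big(\zeta-\alpha a-(1-\alpha)a'\big).$$
Multiply over $t$ and bound the exponent by (4). The remaining product is a probability density. Integrating shows that $\mathrm D_\alpha\le\alpha w_s/(f_0\sigma)^2=\alpha Lw_s/\Lambda$. Now sum over $s$ using (3). □

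**Remark 2.** For small $L$, the algorithm hides all buyers simultaneously. By Lemma 1 and Pinsker's inequality, replacing *every* shock with a fresh draw changes the law of the price sequence by at most $\sqrt{2L}$ in expected total variation.

### 5.2 Regret guarantee

**Theorem 3.** *On every context sequence and for every $\theta\in\Theta$, Algorithm 1 satisfies*
$$\mathsf{Regret}(\theta)+\mathbb E\|\hat\theta_{T+1}-\theta\|_{V_T}^2\le C\big(\Lambda+\Lambda^2/L\big).$$

*Proof.* Write $\bar e_t=\langle x_t,\bar\theta_t-\theta\rangle$ and $\hat e_t=\langle x_t,\hat\theta_t-\theta\rangle$. Note that $\Lambda\ge\log2$, so constants can be absorbed into $C\Lambda$.

**Step 1: the hidden estimate.** Before projection, its new error is
$$U_t(\bar\theta_t)-U_t(\theta)+f_0^{-1}V_t^{-1}x_t(y_t-\pi_t).$$
The last term has conditional mean zero. Lemma 2 gives
$$\mathbb E\|\bar\theta_{t+1}-\theta\|_{V_t}^2\le\mathbb E\|\bar\theta_t-\theta\|_{V_{t-1}}^2-\tfrac12\mathbb E\bar e_t^2+\frac{w_t}{4f_0^2}.$$
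Summing yields $\sum_t\mathbb E\bar e_t^2\le C\Lambda$.

**Step 2: the public estimate.** Let $n_t$ be the noise in $\zeta_t$. Then
$$\|\hat\theta_{t+1}-\theta\|_{V_t}^2-\|\hat\theta_t-\theta\|_{V_{t-1}}^2\le\hat e_t^2+2\hat e_t(\bar e_t+n_t-\hat e_t)+w_t(\bar e_t+n_t-\hat e_t)^2.$$
Averaged over $n_t$, the right side equals $\bar e_t^2-(1-w_t)(\hat e_t-\bar e_t)^2+w_t\sigma^2$. By (3) and Step 1,
$$\mathbb E\|\hat\theta_{T+1}-\theta\|_{V_T}^2+\tfrac12\sum_t\mathbb E(\hat e_t-\bar e_t)^2\le C\Lambda+\sigma^2\Lambda.$$

**Step 3: revenue.** By (1), $r(p_t,u_t)\le C\hat e_t^2\le2C\bar e_t^2+2C(\hat e_t-\bar e_t)^2$. Sum over $t$ and substitute the value of $\sigma^2$. □

**Remark 3.** Take $L=\Lambda$, so that the regret is $O(d\log T)$. If the contexts are well spread, in the sense that $V_t\succeq(ct/d)I$, then buyer $t$ has $\rho_t=O(d/t)$.

### 5.3 A matching lower bound

**Theorem 4.** *Suppose $T\ge(2d^3/\min\{1,L\})^2$. There is a context sequence on which every policy with $\sup_\theta\mathsf{Exposure}(\theta)\le L$ satisfies*
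$$\sup_\theta\mathsf{Regret}(\theta)\ge c\Big(d\log T+\frac{d^2\log^2T}{L}\Big).$$

We first describe what the prices reveal about $\theta$. Let $\mathcal G_t=\sigma(p_1,\dots,p_t)$ and $\beta_t=f(p_t-u_t)/(\pi_t(1-\pi_t))\le C$. At a fixed $\theta$, define
$$S_t=\sum_{s\le t}\beta_s(y_s-\pi_s)x_s,\qquad m_t=\mathbb E[S_t\mid\mathcal G_t],\qquad M_t(\theta)=\mathbb E\,m_tm_t^\top.$$
Thus $S_t$ is the score of the outcomes, and $M_t$ is the Fisher information in the prices. The next lemma is the van Trees inequality (Gill and Levit, 1995) in this setting.

**Lemma 3.** *Draw $\theta$ from a $C^1$ density $\nu$ on $\mathbb R^d$, supported in $\Theta$, with finite Fisher information matrix $I_\nu$. Let $\bar M_t=\int M_t\,d\nu$. Every bounded $\mathcal G_t$-measurable estimator $\tilde\theta$ satisfies*
$$\mathbb E(\tilde\theta-\theta)(\tilde\theta-\theta)^\top\succeq(\bar M_t+I_\nu)^{-1}.$$
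*In particular, $\mathbb E(\tilde\theta_i-\theta_i)^2\ge1/(\bar M_t+I_\nu)_{ii}$.*

*Proof.* Given the seed, the outcomes have probability $\prod_{s\le t}\pi_s^{y_s}(1-\pi_s)^{1-y_s}$, whose logarithmic gradient is $S_t$. Hence the Jacobian of $\mathbb E_\theta\tilde\theta$ is $\mathbb E_\theta\tilde\theta m_t^\top$, and $\mathbb E_\theta m_t=0$. Integration by parts gives
$$\mathbb E(\tilde\theta-\theta)(m_t+\nabla\log\nu)^\top=I.$$
The second factor has second moment $\bar M_t+I_\nu$. Apply the matrix Cauchy–Schwarz inequality. □

*Proof of Theorem 4.* Let $n=\lfloor T/d\rfloor$. Present $e_1$ for $n$ rounds, then $e_2$ for $n$ rounds, and so on, and fill any remaining rounds with zero contexts. Let $\nu$ be the product of cosine-squared densities on $[-W/\sqrt d,W/\sqrt d]$, so that $(I_\nu)_{ii}\le Cd$. Conditional expectations below are taken at fixed $\theta$. Unconditional ones also average over $\nu$.

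**Step 1: new information requires new exposure.** Fix block $i$ and number its rounds $1,\dots,n$. Write $M_{i,t}$ for the $(i,i)$ entry of $\bar M$ at its round $t$. For $s\le t$, let $\psi_{s,t}=\mathbb E[y_s-\pi_s\mid\mathcal G_t]$. This is a martingale in $t$, with $\psi_{s,s}=0$. Put
$$\delta_t=\sum_{s<t}\mathbb E(\psi_{s,t}-\psi_{s,t-1})^2.$$
Martingale increments are orthogonal, so $\sum_t\delta_t=\sum_s\mathbb E\psi_{s,n}^2$. By Jensen's inequality, this is at most block $i$'s share of the average Exposure.

Coordinate $i$ of $m_t$ is $\sum_{s<t}\beta_s\psi_{s,t}$. It is a martingale starting at zero, with increments $\sum_{s<t}\beta_s(\psi_{s,t}-\psi_{s,t-1})$. Fewer than $t$ buyers enter the increment at time $t$, so Cauchy–Schwarz gives $M_{i,t}\le C\sum_{l\le t}l\,\delta_l$. Since $\sum_{t\ge l}t^{-2}\le2/l$, summing over rounds and blocks yields
$$\sum_{i=1}^d\sum_{t=1}^n\frac{M_{i,t}}{t^2}\le CL.\tag{5}$$

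**Step 2: low regret requires information.** Clip $p_t$ to $[\Psi(-W),\Psi(W)]$ and apply $\Psi^{-1}$. This gives an estimator of $\theta_i$, and clipping cannot increase regret. By (1) and Lemma 3, the average regret $\bar R$ satisfies
$$\bar R\ge c\sum_{i=1}^d\sum_{t=k}^n\frac1{M_{i,t}+d},\qquad k=\Big\lceil\frac{d^2}{\min\{1,L\}}\Big\rceil.\tag{6}$$

**Step 3: combining the bounds.** The condition on $T$ gives $\sum_{t=k}^n1/t\ge\log(T/(dk))\ge\frac12\log T$. By Cauchy–Schwarz, (5) and (6),
$$\Big(\frac{d\log T}2\Big)^2\le\Big(\sum_{i,\,t\ge k}\frac1{M_{i,t}+d}\Big)\Big(\sum_{i,\,t\ge k}\frac{M_{i,t}+d}{t^2}\Big)\le C\bar R\Big(L+\frac{d^2}k\Big)\le2C\bar RL.$$
Also $M_{i,t}\le Ct$, because conditioning cannot increase the second moment of the score, and $d\le t$ for $t\ge k$. Hence (6) gives $\bar R\ge c\,d\log T$ as well. □

## 6 The Exact Trade-off

We now determine the leading constants for Leak. The dimension is fixed and $T\to\infty$.

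**Assumption 2.** The contexts come from a fixed infinite sequence. Their empirical distributions converge weakly to a distribution $\mu$ with $\int xx^\top d\mu\succ0$.

For i.i.d. contexts with nonsingular second moment, this holds almost surely.

One outcome at the optimal price carries Fisher information
$$j(u)=\frac{f(\Psi(u)-u)^2}{F(\Psi(u)-u)\,(1-F(\Psi(u)-u))}$$
about $u$. Define
$$J(\theta)=\int j(\langle x,\theta\rangle)\,xx^\top d\mu,\qquad H(\theta)=\int h(\langle x,\theta\rangle)\,xx^\top d\mu.$$
The integrands are uniformly bounded and Lipschitz, so the corresponding empirical averages converge uniformly in $\theta$. Let $\gamma_1,\dots,\gamma_d>0$ be the eigenvalues of $J(\theta)^{-1}H(\theta)$, and put
$$a(\theta)=\sum_i\gamma_i,\qquad b(\theta)=\sum_i\sqrt{\gamma_i},\qquad\mathcal R_T(\theta)=a(\theta)\log T+\frac{b(\theta)^2\log^2T}{2L}.$$

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and $L=L_T$ satisfies $T^{-o(1)}\le L=O(\log T)$.*

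*(i) There are policies with $\sup_{\theta\in\Theta}\mathsf{Leak}(\theta)\le L$ and $\mathsf{Regret}(\theta)\le(1+o(1))\mathcal R_T(\theta)$ uniformly on $\Theta$.*

*(ii) Let $U\subset\Theta$ be any open ball. Any policies with $\sup_{\theta\in U}\mathsf{Leak}(\theta)\le L$ satisfy*
$$\liminf_{T\to\infty}\ \sup_{\theta\in U}\frac{\mathsf{Regret}(\theta)}{\mathcal R_T(\theta)}\ge1.$$

**Remark 4.** If $H$ is proportional to $J$, as it always is for $d=1$, then $b^2=da$. Regret $(1+q)a\log T$ then costs exactly $(d/(2q))\log T$ nats to leading order. In every dimension, (ii) implies that policies with regret $(1+o(1))a(\theta)\log T$ uniformly on $U$ must have $\sup_U\mathsf{Leak}/\log T\to\infty$.

We prove (ii) here and (i) in Appendix B. In both proofs, constants may depend on $d$, $\mu$ and the bound on $L/\log T$. They do not depend on the small parameter $\eta$ unless written $C_\eta$. Terms $o(\cdot)$ refer to $T\to\infty$ at fixed $\eta$ and are uniform in $\theta$.

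Both proofs compare the score with a sum of independent vectors. Let $\xi_s^*$ be the summand $\beta_s(y_s-\pi_s)x_s$ that would arise at the price $\Psi(u_s)$. It depends only on $z_s$. It is bounded and centered, with covariance $j(u_s)x_sx_s^\top$.

Given the past, the actual and ideal outcomes differ with probability at most $C|p_s-\Psi(u_s)|$. When they agree, the two summands differ by at most $C|p_s-\Psi(u_s)|$. The differences of the summands are martingale differences, so (1) gives
$$\mathbb E\Big\|S_t-\sum_{s\le t}\xi_s^*\Big\|^2\le C\sum_{s\le t}\mathbb E|p_s-\Psi(u_s)|\le C\sqrt{t\,\mathsf{Regret}(\theta)}.\tag{7}$$

We also use Yurinskii's coupling (Pollard, 2002, Chapter 10).

**Lemma 4 (Yurinskii).** *Let $S$ be a sum of independent centered vectors $\xi_s\in\mathbb R^d$. Let $\delta>0$, and suppose $B_0=d\delta^{-3}\sum_s\mathbb E\|\xi_s\|^3$ is finite. Then $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\Pr(\|S-G\|>3\delta)\le C_0B_0(1+|\log B_0|/d)$, where $C_0$ is universal.*

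*Proof of Theorem 5(ii).* Suppose that, for some $\varepsilon>0$ and along a subsequence, $\mathsf{Regret}\le(1-\varepsilon)\mathcal R_T$ on $U$. In particular, the regret is $T^{o(1)}$ there.

Let $\theta_0$ be the center of $U$. Make a linear change of coordinates that preserves each $u_t$ and turns $J(\theta_0)$ into $I$. Write $H=H(\theta_0)$, so that $a(\theta_0)=\operatorname{tr}H$ and $b(\theta_0)=\operatorname{tr}H^{1/2}$.

Fix a small $\eta>0$ and a prior $\nu$ as in Lemma 3, supported on the ball $U_\eta\subset U$ of radius $\eta$ about $\theta_0$. Put
$$t_k=\lfloor T^\eta(1+\eta)^k\rfloor\quad(0\le k\le K),\qquad K=\Big\lfloor\frac{(1-\eta)\log T}{\log(1+\eta)}\Big\rfloor.$$
Block $k$ consists of the rounds in $(t_{k-1},t_k]$, where $t_{-1}=0$.

**Step 1: regret and Fisher information.** Among the values of $\langle x_t,\cdot\rangle$ on $U_\eta$, let $\tilde u_t$ be the one for which $\Psi(\tilde u_t)$ is closest to $p_t$. Put $h_t=h(\langle x_t,\theta_0\rangle)$. By (2), for $\theta\in U_\eta$,
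$$r(p_t,u_t)\ge r(\Psi(\tilde u_t),u_t)\ge(1-C\eta)\,h_t(\tilde u_t-u_t)^2.$$

Let $\tilde\theta_k$ be the least-squares fit of $\tilde u_t$ on $x_t$ over block $k\ge1$, with weights $h_t$. Its Gram matrix $H_k$ satisfies $H_k\succeq(1-C\eta)\eta t_kH$ for large $T$. By Pythagoras' theorem, the sum of $h_t(\tilde u_t-u_t)^2$ over the block is at least $\|\tilde\theta_k-\theta\|_{H_k}^2$. Lemma 3 now bounds the average regret:
$$\bar R\ge(1-C\eta)\,\eta\sum_{k=1}^{K-1}t_k\operatorname{tr}\big(H(\bar M_{t_k}+I_\nu)^{-1}\big).\tag{8}$$

**Step 2: a Gaussian version of the score.** Fix $\theta\in U_\eta$. In a block of length $n$, apply Lemma 4 to $\sum\xi_s^*$ with $\delta=n^{2/5}$. Both coupled vectors have fourth moments $O(n^2)$. By Cauchy–Schwarz, their mean squared distance is at most
$$9n^{4/5}+Cn\,(n^{-1/5}\log n)^{1/2}\le Cn^{11/12}.$$

Generate each block's Gaussian from that block's shocks and fresh randomness. Let $\Gamma_k$ be the sum of the Gaussians of blocks $0,\dots,k$. The process $\Gamma$ has independent increments, and $I(\Gamma;P)\le L$ by data processing. The covariance of $\Gamma_k$ is $A_k=t_k(J(\theta)+o(1))$. By (7) and the geometric growth of the $t_k$,
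$$\mathbb E\|S_{t_k}-\Gamma_k\|^2\le C_\eta t_k^{11/12}.$$

Put $g_k=\mathbb E[\Gamma_k\mid\mathcal G_{t_k}]$ and $G_k=\mathbb Eg_kg_k^\top\preceq A_k$. The same bound holds for $\mathbb E\|m_{t_k}-g_k\|^2$. Hence, for large $T$,
$$M_{t_k}(\theta)+I_\nu\preceq(1+\eta)G_k+t_kT^{-\eta/13}I.\tag{9}$$

**Step 3: the information needed to track $\Gamma$.** The error $\Gamma_k-g_k$ has covariance $E_k=A_k-G_k$, which is nonsingular because $I(\Gamma;P)$ is finite. This error is independent of the next increment $\Gamma_{k+1}-\Gamma_k$, whose covariance we call $W_k=A_{k+1}-A_k$. Linear regression of $\Gamma_k-g_k$ on $\Gamma_{k+1}-g_k$ therefore leaves a residual of covariance $(E_k^{-1}+W_k^{-1})^{-1}$.

Gaussians maximize differential entropy at a given covariance. Thus
$$\operatorname{Ent}(\Gamma_k\mid\Gamma_{k+1},\dots,\Gamma_K,P)\le\tfrac12\log\det\big(2\pi e\,(E_k^{-1}+W_k^{-1})^{-1}\big),$$
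and $\operatorname{Ent}(\Gamma_K\mid P)\le\frac12\log\det(2\pi eA_K)$. Subtract these bounds from the entropy of $\Gamma$, which is the sum of the entropies of $\Gamma_0$ and the increments. This gives
$$\begin{aligned}2L&\ge\log\frac{\det A_0}{\det A_K}+\sum_{k=0}^{K-1}\log\frac{\det(A_{k+1}-G_k)}{\det(A_k-G_k)}\\&=\sum_{k=0}^{K-1}\log\frac{\det(I-G_k^{1/2}A_{k+1}^{-1}G_k^{1/2})}{\det(I-G_k^{1/2}A_k^{-1}G_k^{1/2})}.\end{aligned}$$

Let $\tau=\eta/(1+2\eta)$. Since $1-\tau>1/(1+\eta)$, we have $A_{k+1}^{-1}\preceq(1-\tau)A_k^{-1}$ for large $T$. For $0\le x<1$, the inequality $\log y\ge1-1/y$ gives
$$\log\frac{1-(1-\tau)x}{1-x}\ge\varphi(x):=\frac{\tau x}{1-(1-\tau)x}.$$
It follows that
$$2L\ge\sum_{k=1}^{K-1}\operatorname{tr}\varphi\big(G_k^{1/2}A_k^{-1}G_k^{1/2}\big).\tag{10}$$

**Step 4: combining the bounds.** We have $A_k\preceq(1+C\eta)t_kI$. By (9), for a sufficiently large constant $C'$ and large $T$, the matrix
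$$N_k(\theta)=\frac{M_{t_k}(\theta)+I_\nu}{(1+C'\eta)t_k}$$
satisfies both $0\prec N_k\preceq I$ and $N_k\preceq G_k^{1/2}A_k^{-1}G_k^{1/2}+T^{-\eta/13}I$.

On $[0,1]$, the function $\varphi$ is increasing, convex and $(1/\tau)$-Lipschitz. By Weyl's inequality, substituting $N_k$ in (10) costs at most $KdT^{-\eta/13}/\tau=o(L)$. Since $\operatorname{tr}\varphi$ is convex, the averages $\bar N_k=\int N_k\,d\nu$ satisfy $\sum_k\operatorname{tr}\varphi(\bar N_k)\le(2+o(1))L$.

Put $Q_k=\bar N_k^{-1}-(1-\tau)I\succ0$. The last inequality and (8) become
$$\tau\sum_{k=1}^{K-1}\operatorname{tr}Q_k^{-1}\le(2+o(1))L,\qquad\bar R\ge(1-C\eta)\,\eta\sum_{k=1}^{K-1}\big(\operatorname{tr}H+\operatorname{tr}(HQ_k)\big).$$
By Cauchy–Schwarz,
$$\Big(\sum_k\operatorname{tr}(HQ_k)\Big)\Big(\sum_k\operatorname{tr}Q_k^{-1}\Big)\ge(K-1)^2(\operatorname{tr}H^{1/2})^2.$$
Both $\eta(K-1)$ and $\tau(K-1)$ are at least $(1-C\eta)\log T$. We conclude that $\bar R\ge(1-C\eta)\mathcal R_T(\theta_0)$ for large $T$. Since $a$ and $b$ are continuous, this contradicts our supposition when $\eta$ is small. □

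## 7 Conclusion and Future Work

Limiting the buyers' total privacy loss to $L$ adds a term of order $d^2\log^2T/L$ to the minimax regret. The order is the same for worst-case privacy guarantees and for the average success of an observer. For mutual information and contexts with a limiting distribution, Theorem 5 gives the constant.

We have not determined the leading constants for Budget or Exposure. Our upper bound also uses concentrated privacy. Theorem 4 applies to pure privacy with $\sum_t\epsilon_t^2\le2L$, but we do not know whether it is tight there. Finally, our results assume public contexts and a known shock distribution, and it would be useful to relax either assumption.

## A Properties of the Optimal Pricing Function

These facts are standard; compare Javanmard and Nazerzadeh (2019). By Assumption 1, the hazard rate $\lambda=f/(1-F)$ has $\lambda'>0$. We have
$$\partial_p\big(p\,\pi(p,u)\big)=\pi(p,u)\big(1-p\lambda(p-u)\big),$$
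and $p\lambda(p-u)$ increases from $0$ to $\infty$ on $p\ge0$. The revenue is therefore unimodal. Its maximizer $\Psi(u)$ is the unique root of $p\lambda(p-u)=1$.

At this root, $\partial_p^2r=\pi\cdot(\lambda+p\lambda')>0$. By the implicit function theorem, $\Psi$ is smooth, with $\Psi'=p\lambda'/(\lambda+p\lambda')\in(0,1)$. In particular, $\Psi(u)$ is an admissible price for $|u|\le W$.

The ratio $r(p,u)/(p-\Psi(u))^2$ thus extends to a positive continuous function on the compact set of admissible $(p,u)$. Since $\Psi'$ is bounded away from zero on $[-W,W]$, this proves (1). Taylor's theorem in $u'$ gives (2).

## B Attaining the Exact Trade-off

Put $q=(\log T)/L$. Then $c\le q\le T^{o(1)}$, and $\mathcal R_T$ is of order $q\log T$. Fix a small $\eta>0$ and let $n=\lceil T^\eta\rceil$.

> **Algorithm 2: Pricing on the exact frontier**
>
> 1. Run Algorithm 1 with horizon $n-1$ and budget $\eta L$. Let $\theta^\circ=\hat\theta_n$.
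> 2. Choose a matrix $B$ with $B^\top J(\theta^\circ)B=I$ and $B^\top H(\theta^\circ)B=\operatorname{diag}(\gamma_i^\circ)$. Set
> $$q_i=\frac{q\,b(\theta^\circ)}{2\sqrt{\gamma_i^\circ}},\qquad\kappa_i=1+\frac1{q_i},\qquad\sigma_i^2=\frac{q_i^2}{1+q_i}.$$
> 3. For $t=n,\dots,T$:
>    - Clip $\langle x_t,\hat\theta_t\rangle$ to $[-W,W]$, post its image under $\Psi$, and observe $y_t$.
>    - Let $\bar\theta_t$ maximize the likelihood of $y_1,\dots,y_t$ over the ball of radius $W+1$.
>    - Draw the message $\zeta_t\sim N(B^{-1}\bar\theta_t,\operatorname{diag}(\sigma_i^2))$.
>    - With $\ell_i=(t/(t+1))^{\kappa_i}$, set $(B^{-1}\hat\theta_{t+1})_i=\ell_i(B^{-1}\hat\theta_t)_i+(1-\ell_i)\zeta_{t,i}$.

For every $\theta^\circ\in\Theta$, the quantities $\|B\|$, $\|B^{-1}\|$ and $\kappa_i$ are at most $C$. Both $q_i$ and $\sigma_i^2$ lie in $[cq,Cq]$.

*Proof of Theorem 5(i).* Let $D_t=B^{-1}(\hat\theta_t-\theta)$ and $Y_t=B^{-1}(\bar\theta_t-\theta)$, and let $\varepsilon_t$ be the noise in $\zeta_t$. Unrolling the update gives
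$$D_{t,i}=\Big(\frac nt\Big)^{\kappa_i}D_{n,i}+\sum_{s=n}^{t-1}\frac{(s+1)^{\kappa_i}-s^{\kappa_i}}{t^{\kappa_i}}\,(Y_{s,i}+\varepsilon_{s,i}).\tag{11}$$
Call the two parts $D_t^0$ and $D_t^1$. Each weight in the sum is at most $C/t$. Sums over $t$ below run from $n$ to $T$, and $T$ is large.

**Step 1: rough bounds.** By Theorem 3, the first stage has regret at most $C\eta q\log T$. Since $V_{n-1}\succeq cnI$, the same theorem gives
$$\mathbb E\|\theta^\circ-\theta\|^2\le\frac{C\eta q\log T}{n},\qquad\text{and so}\qquad\sum_t\mathbb E\|D_t^0\|^2\le C\eta q\log T.\tag{12}$$

For $t\ge n$, the log-likelihood is $ct$-strongly concave on the ball of radius $W+1$, whatever the prices. Hence $\|\bar\theta_t-\theta\|\le C\|S_t\|/t$. The martingale $S_t$ has bounded increments, so $\mathbb E\|Y_t\|^4\le C/t^2$.

In (11), bound the $Y$ terms by Minkowski's inequality. Given $\theta^\circ$, the noise terms sum to a Gaussian of variance at most $Cq/t$. We obtain
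$$\mathbb E\|D_t^1\|^4\le C(q/t)^2.\tag{13}$$
Together, (1), (12) and (13) show that $\mathsf{Regret}(\theta)\le Cq\log T=T^{o(1)}$.

**Step 2: linearization.** Let $J_t$ be the negative Hessian of the log-likelihood at $\theta$, divided by $t$. Then
$$\|S_t/t-J_t(\bar\theta_t-\theta)\|\le C\|\bar\theta_t-\theta\|^2.$$
If $\|\bar\theta_t-\theta\|<1$, this is Taylor's theorem at an interior maximizer. Otherwise it holds because the left side is bounded.

The matrix $J_t$ differs from $t^{-1}\sum_{s\le t}j(u_s)x_sx_s^\top$ by an average of bounded martingale differences and a term of norm at most $Ct^{-1}\sum_{s\le t}|p_s-\Psi(u_s)|$. By (7) and Assumption 2, $J_t-J(\theta)$ tends to zero in mean, uniformly for $n\le t\le T$. It is bounded, so it also tends to zero in fourth mean. Cauchy–Schwarz and (7) now give
$$\mathbb E\Big\|\bar\theta_t-\theta-(tJ(\theta))^{-1}\sum_{s\le t}\xi_s^*\Big\|^2=o(1/t).$$

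For $s\ge n$ let $\xi_s'=\xi_s^*$. For $s<n$ let $\xi_s'$ be a fresh independent copy of $\xi_s^*$. The sequence $\xi'$ is then independent of $\theta^\circ$. Put
$$\tilde Y_t=B^{-1}(tJ(\theta))^{-1}\sum_{s\le t}\xi_s'.$$
Then $\mathbb E\|Y_t-\tilde Y_t\|^2\le o(1/t)+Cn/t^2$.

Define $\tilde D_t$ as $D_t^1$ with $\tilde Y$ in place of $Y$. Hardy's inequality states that $\sum_t(t^{-1}\sum_{s\le t}a_s)^2\le4\sum_sa_s^2$. With (12), it gives the second of the bounds
$$\sum_t\mathbb E\|Y_t-\tilde Y_t\|^2=o(\log T),\qquad\sum_t\mathbb E\|D_t-\tilde D_t\|^2\le C\eta q\log T.\tag{14}$$

**Step 3: covariances.** Write $\mathbb E^\circ$ for expectation given $\theta^\circ$. By (12), the event $\|\theta^\circ-\theta\|\le n^{-1/4}$ has probability $1-o(1)$. On this event,
$$\mathbb E^\circ\tilde Y_s\tilde Y_t^\top=\frac{I+o(1)}{\max\{s,t\}}\qquad(s,t\ge n).$$
For $t\ge n\log T$, the weights in (11) sum to $1-o(1)$. The variances are Riemann sums for
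$$\int_0^1\!\!\int_0^1\frac{\kappa^2(vw)^{\kappa-1}}{\max\{v,w\}}\,dv\,dw=\frac{2\kappa}{2\kappa-1},\qquad\int_0^1\kappa^2v^{2\kappa-2}\,dv=\frac{\kappa^2}{2\kappa-1},$$
and these sums converge uniformly for $1\le\kappa\le C$. Our parameters satisfy $(2\kappa_i+\kappa_i^2\sigma_i^2)/(2\kappa_i-1)=1+q_i$. Therefore
$$t\,\mathbb E^\circ\tilde D_t\tilde Y_t^\top=I+o(1),\qquad t\,\mathbb E^\circ\tilde D_t\tilde D_t^\top=\operatorname{diag}(1+q_i)+o(q).\tag{15}$$

For all $\theta^\circ$ and all $t\ge n$, we have $\mathbb E^\circ\|\tilde Y_t\|^2\le C/t$ and $\mathbb E^\circ\|\tilde D_t\|^2\le Cq/t$. Hence the exceptional event and the rounds $t<n\log T$ contribute only an $o(1)$ fraction of the main terms in Steps 4 and 5.

**Step 4: regret.** By (2),
$$r(p_t,u_t)\le h(u_t)\langle x_t,BD_t\rangle^2+C\|D_t^0\|^2+C\|D_t^1\|^3.$$
Here we used that the clipped error is at most $2W$. By (12) and (13), the last two terms contribute at most $C\eta q\log T$ in total.

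Summation by parts gives $\sum_th(u_t)x_tx_t^\top/t\preceq(H(\theta)+o(1))\log T$. By (15), the first term with $\tilde D_t$ in place of $D_t$ has conditional expected total at most
$$\Big(\sum_i\gamma_i^\circ(1+q_i)+o(q)\Big)\log T=\Big(a(\theta^\circ)+\frac{q\,b(\theta^\circ)^2}{2}+o(q)\Big)\log T.$$
This is $(1+o(1))\mathcal R_T(\theta)$. Using (14) and Minkowski's inequality to restore $D_t$, and adding the first stage, we get
$$\mathsf{Regret}(\theta)\le(1+C\sqrt\eta)\,\mathcal R_T(\theta).$$

**Step 5: leak.** The prices are a function of the messages. By Theorem 2 and the proof of Lemma 1, the first-stage messages have mutual information at most $\eta L$ with $Z$.

Given $Z$ and the earlier messages, $\zeta_t$ is Gaussian with mean $B^{-1}\theta+Y_t$. Compare it with the Gaussian of the same covariance whose mean has coordinates $(B^{-1}\theta)_i+D_{t,i}/(1+q_i)$. This second law depends only on $\theta$ and the earlier messages. The expected relative entropy between the two therefore bounds the conditional mutual information between $Z$ and $\zeta_t$. By the chain rule,
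$$\mathsf{Leak}(\theta)\le\eta L+\sum_t\sum_i\mathbb E\,\frac{\big(Y_{t,i}-D_{t,i}/(1+q_i)\big)^2}{2\sigma_i^2}.$$

With $\tilde Y,\tilde D$ in place of $Y,D$, equation (15) shows that the $(t,i)$ term has conditional expectation
$$\frac1{2\sigma_i^2t}\Big(\frac{q_i}{1+q_i}+o(1)\Big)=\frac{1+o(1)}{2q_it}.$$
Since $\sum_i1/(2q_i)=1/q$, these terms total at most $(1+o(1))(\log T)/q=(1+o(1))L$.

By (14), the replacement errors have weighted sum of squares at most $o(\log T)/q+C\eta(\log T)/q^2\le C\eta L$. Minkowski's inequality gives $\mathsf{Leak}(\theta)\le(1+C\sqrt\eta)L$.

Finally, run the algorithm with $L/(1+C\sqrt\eta)$ in place of $L$. For each fixed $\eta$ and all large $T$, its leak is at most $L$ and its regret is at most $(1+C'\sqrt\eta)\mathcal R_T$, uniformly on $\Theta$. Letting $\eta$ decrease to zero sufficiently slowly completes the proof. □
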